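# Size Lower Bounds for Fragment Graphs of the Electric Autonomous Dial-A-Ride Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The branch-and-price algorithm of Su, Dupin, Parragh and Puchinger for the Electric Autonomous Dial-A-Ride Problem (E-ADARP) prices routes on a graph with one arc per fragment, that is, per stretch of a route between two moments at which the vehicle is empty. This graph is built before any dual price is known, and it preserves all routes. We study how much sparser it can be if a factor $\alpha\ge1$ may be lost. The loss is measured in the continuous master problem, over all penalties for unserved requests and without limits on vehicles, depots or station visits.

Fix $\alpha$ and the vehicle capacity $C\ge2$, and let $t=\lfloor\alpha\rfloor$. If $\alpha<C$, some instances with $n$ requests need $\exp(\Omega(n^{1/t}(\log n)^{1-1/t}))$ arcs, however the fragments are chosen. The exponent has the right order when $t=1$ or when the order of stops is fixed in advance. In general it is within a factor $O((\log n)^{1/t})$ of the truth. If $\alpha\ge C$, then $n$ arcs suffice. Hence no fragment graph of polynomial size guarantees a better constant factor than forbidding ride-sharing does.

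If at most $d$ pickups can occur during a ride, with $d$ and $\alpha>1$ fixed, the optimal worst-case size is $\Theta(n^\kappa)$ for an integer $\kappa$. It is attained by enumerating the fragments with at most $\kappa$ requests. We show that $\kappa=\lceil d/(\alpha-1)\rceil$ if $C>d$, that $\kappa$ is within $d/(C-1)$ of this value if $\alpha\le2$, and that $\kappa=\Theta(d^{1/t})$ for fixed $C$ and fixed non-integer $\alpha<C$.

## 1. Introduction

In the Dial-A-Ride Problem (DARP), vehicles carry customers from their origins to their destinations subject to time windows, capacities and ride time limits. The E-ADARP of Bongiovanni et al. (2019) adds batteries and partial recharging, and it minimizes a weighted sum of travel time and excess user ride time.

Su et al. (2024) solve the E-ADARP by branch-and-price. They prove that a fragment can be replaced by a single arc without losing feasibility or ride time optimality. They then enumerate all fragments once and solve every pricing problem on the resulting graph $G_{sp}$. Their benchmark instances have up to 11,694 fragments, but in general the number is exponential.

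This article asks how far $G_{sp}$ can be thinned. One could remove dominated fragments, stop the enumeration at a given depth, or select fragments by any other rule, accepting some loss in cost. We bound what all such rules can achieve, provided that the graph is fixed before the prices are known. Our contributions are the following.

- **For unrestricted rides:** For fixed capacity $C$, the required size drops in steps at the integer values of the loss $\alpha$ (Theorem 1). It is $2^{\Theta(n)}$ for $\alpha<2$. It is $\exp(n^{1/t+o(1)})$ for $t\le\alpha<t+1\le C$, and it is $n$ for $\alpha\ge C$.
- **For bounded rides:** If a ride contains at most $d$ other pickups, with $C$, $d$ and $\alpha>1$ fixed, no selection rule beats truncated enumeration by more than a constant factor in worst-case size (Theorem 2).
- **For the depth of enumeration:** A loss of $1+\varepsilon\le2$ requires fragments with $d/\varepsilon-O(d)$ requests, even with two seats, and $\lceil d/\varepsilon\rceil$ requests suffice. We also bound the depth for larger losses (Theorem 3).

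The lower bounds hold even with an unlimited fleet. The upper bounds may use additional vehicles. None of the results restricts methods that generate fragments after seeing the prices, or that cut routes while passengers are on board.

Section 2 reviews related work, and Section 3 gives the definitions and tools. Sections 4 and 5 treat unrestricted and bounded rides. Section 6 concludes.

## 2. Literature Review

### 2.1. Related Literature of Fragment-Based Methods

Alyasiry et al. (2019) enumerate fragments for pickup and delivery with last-in-first-out loading. For the DARP, Rist and Forbes (2021) use shorter *restricted* fragments, and Gaul et al. (2022) use event-based graphs. Stallhofer and Parragh (2025) extend the latter to the E-ADARP.

Whole fragments have the advantage that their excess ride time can be computed in advance. They are enumerated for the E-ADARP by Su et al. (2023, 2024) and by Zhao et al. (2026). Su and Ricard (2026) point to the exponential growth in their number and check them on demand instead.

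Two earlier works concern the cost of using only short fragments. Lübbecke (2004) studies paths made of patterns with one or two requests. Gupta et al. (2010) show that, without time windows, serving requests in batches that are first collected and then delivered loses at most a logarithmic factor.

### 2.2. Related Literature of Clustered Colouring

The rides of a route form an interval graph whose components are the fragments. Splitting a route into routes with short fragments is therefore a colouring with small monochromatic components, known as a clustered colouring.

We borrow three known ideas. Lemma 3 removes separators repeatedly, as in Linial et al. (2008). Lemma 4 uses the shifting technique of Baker (1994). The nested intervals in Section 4 represent the closure of a rooted tree, the standard lower bound example in this area. Its fractional colourings are analysed by Norin et al. (2020, Lemma 12). In addition, asking one sparse graph to work for every subset of the requests is analogous to the matching covers of Goel et al. (2012).

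### 2.3. Conclusion and Motivation

Counting fragments shows that $G_{sp}$ can be large, but not that its arcs are needed. The colouring bounds apply to a limit on fragment length, but not to a graph that keeps well-chosen long fragments. To our knowledge, no earlier lower bound covers arbitrary selections of fragments. Nor do we know an earlier determination of the enumeration depth needed for bounded rides.

## 3. Problem Description and Preserving Graphs

### 3.1. Notation and Problem Statement

We use the model of Su et al. (2024). There are $n$ requests, each with a pickup node, a drop-off node, a positive integer load and a maximum ride time. Nodes have time windows, customer nodes have positive service times, and waiting is allowed. Every vehicle has capacity at most $C\ge2$. Travel times and battery consumptions satisfy the triangle inequality. An empty vehicle may recharge partially at stations, all of which have the same rate.

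A *route* is a feasible trip of one vehicle from an origin depot to a destination depot. A loop through stations only can be replaced by staying at its first station. We exclude such loops, so the set $\Omega$ of routes is finite. The cost $c_\omega$ of a route is $w_1$ times its travel time plus $w_2$ times its minimum total excess ride time. The weights $w_1>0$ and $w_2\ge0$ are fixed throughout.

A *fragment* is a maximal part of a route during which the vehicle is not empty. For a set $\mathcal H$ of fragments, an *$\mathcal H$-route* is a route whose fragments all belong to $\mathcal H$. These are the routes that remain when $G_{sp}$ keeps only the arcs of $\mathcal H$, and we call $|\mathcal H|$ the *size* of that graph. We allow connections between stations, which Su et al. (2024) do not list but which routes with consecutive stations require. Our lower bound instances have no stations.

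Let $\mathcal H_k$ be the set of all fragments with at most $k$ requests. Then $|\mathcal H_k|\le(2n+1)^{2k}$, and $|\mathcal H_k|=O(n^k)$ for fixed $k$.

The *span* of a route is the largest number of other pickups that occur during one ride. The span of an instance is the largest span of its routes. It is at most the largest ride time limit divided by the smallest pickup service time. An instance is *ordered* if all its routes follow one linear order of the customer nodes.

### 3.2. Approximate Preservation of Routes

**Definition 1.** A set $\mathcal H$ is *$\alpha$-preserving* if, for every route $\omega$, there are weights $y\ge0$ on the $\mathcal H$-routes such that each request of $\omega$ is served with total weight at least 1 and $\sum_{\omega'}c_{\omega'}y_{\omega'}\le\alpha c_\omega$.

For penalties $P\ge0$, let $z_{\mathcal H}(P)$ be the value of

$$\min\Big\{\sum_\omega c_\omega y_\omega+\sum_iP_ia_i\ :\ \sum_{\omega\ni i}y_\omega+a_i\ge1\ \text{ for all } i,\quad y,a\ge0\Big\},$$

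where $\omega$ ranges over the $\mathcal H$-routes. Let $z(P)$ be the value over all routes. This is the continuous master problem of Su et al. (2024) without the limits on vehicles, depots and stations. For prices $\lambda$ on the requests, write $\lambda(\omega)=\sum_{i\in\omega}\lambda_i$.

**Lemma 1.** *The following are equivalent.*

1. *$\mathcal H$ is $\alpha$-preserving.*
2. *$z_{\mathcal H}(P)\le\alpha z(P)$ for all $P\ge0$.*
3. *For all $\lambda\ge0$, if $\lambda(\omega)\le c_\omega$ for every $\mathcal H$-route, then $\lambda(\omega)\le\alpha c_\omega$ for every route.*

*Proof of Lemma 1.* To derive 2 from 1, replace each route of an optimal solution by its cover.

Assume 2, and take $\lambda$ as in 3 and any route $\omega$. Set $P=\lambda$ on the requests of $\omega$ and $P=0$ elsewhere. Then $P$ is dual feasible for $z_{\mathcal H}(P)$, so $\lambda(\omega)\le z_{\mathcal H}(P)\le\alpha z(P)\le\alpha c_\omega$.

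Finally, 3 bounds by $\alpha c_\omega$ the dual of the covering program in Definition 1, which gives 1. ∎

### 3.3. Splitting a Route

For a set $Y$ of requests of $\omega$, let $\omega[Y]$ be obtained by deleting the other requests and any station loops that result.

**Lemma 2.** *$\omega[Y]$ is a route of cost at most $c_\omega$.*

*Proof of Lemma 2.* Keep the service start times of an optimal schedule of $\omega$. At each station, recharge only if needed to reach the level with which $\omega$ leaves it. By the triangle inequalities, the schedule is feasible and the battery level at each remaining node is at least its level in $\omega$. Loads and travel time do not increase. The remaining excess ride times are unchanged, and the deleted ones were nonnegative. ∎

Call $Y$ *$k$-clustered* if $\omega[Y]$ is an $\mathcal H_k$-route. A *$k$-cover* of $\omega$ puts nonnegative weights on $k$-clustered sets so that every request receives weight at least 1. Its *weight* is the sum of these weights.

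By Lemma 2, $\mathcal H_k$ is $\alpha$-preserving if every route has a $k$-cover of weight at most $\alpha$. Such a cover also multiplies the use of vehicles, depots and stations by at most $\alpha$.

**Lemma 3 (Peeling).** *Let $\omega$ have $m$ requests and span at most $d$, and let $k\ge1$ be an integer. There is a set $X$ of at most $Cm/k$ requests whose complement is $k$-clustered, and such that $\omega[X]$ has span at most $C(d/k+2)$. In particular, if $k^t\ge C^{t-1}m$, the requests can be partitioned into $t$ sets that are $k$-clustered.*

*Proof of Lemma 3.* Number the requests in pickup order and group them into blocks of $k$. Cut the route just before the first pickup of every block after the first. Let $X$ consist of the requests on board at some cut. Without $X$ the vehicle is empty at every cut, so the complement of $X$ is $k$-clustered.

A request in $X$ is on board at the cut that ends its own block. Hence each block contributes at most $C$ requests to $X$, and at most $m/k$ blocks contribute. The pickups during a ride have consecutive numbers, so they meet at most $d/k+2$ blocks. This bounds the span.

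After $t-1$ repetitions, at most $m(C/k)^{t-1}\le k$ requests remain. They form the last set. ∎

**Lemma 4 (Shifting).** *A route of span $d$ has a $k$-cover of weight $1+d/k$. If $d\le k$, its requests can also be partitioned into two $k$-clustered sets.*

*Proof of Lemma 4.* In pickup order, requests whose numbers differ by more than $d$ are never on board together. Periodically keeping $k$ requests and omitting $d$ therefore gives a $k$-clustered set. Give each of the $k+d$ shifts the weight $1/k$. If $d\le k$, alternate blocks of $k$ requests give the two sets. ∎

### 3.4. Instances Built from Intervals

A *pattern* $\mathcal I$ is a finite family of open intervals, with repetitions allowed. Its *depth* is the largest number of intervals with a common point. Its *span* is the maximum, over its intervals $(a,b)$, of the number of other intervals whose left endpoint lies in $[a,b)$. A subfamily is *connected* if its intersection graph is.

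Given a pattern of $m$ intervals and depth at most $C$, we build a *corridor instance* as follows.

1. Rank the $2m$ endpoints from left to right. In a tie, right endpoints come before left endpoints.
2. Place the endpoint of rank $r$ at position $D+r$ on a line, with service time 1 and time window $[D+2r,D+2r]$. Here $D$ is a large integer, and travel time equals distance.
3. For each interval, create one or more identical unit-load requests from its left to its right endpoint. We call them its *copies*.
4. Place the origin depot at $0$ and the destination depot at $D+2m+1$. Take capacity $C$ and no stations. Choose the depot windows, battery and ride time limits so that they never bind.

Two copies of an interval cannot share a route, because their pickups start at the same time. Conversely, any set with at most one copy of each interval is served by a route, in rank order. So the instance is ordered, and its span is at most that of the pattern.

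Two requests of a route ride together exactly when their intervals intersect. The fragments of a route thus correspond to the connected components of its intervals. Every route has cost between $c=w_1(D+2m+1)$ and $c+2w_2m^2$.

A *selection* $S$ consists of one copy of each interval. Given prices $\pi\ge0$ on the intervals, a route or fragment *collects* the price of an interval if it contains the selected copy.

**Lemma 5.** *Let $\pi(\mathcal I)>\alpha\Lambda>0$, and take $D$ so large that $c\,\pi(\mathcal I)/\Lambda>\alpha(c+2w_2m^2)$. If, for some selection $S$, every $\mathcal H$-route collects at most $\Lambda$, then $\mathcal H$ is not $\alpha$-preserving.*

*Proof of Lemma 5.* Let $\omega$ be the route serving $S$. Any cover of $\omega$ by $\mathcal H$-routes has total weight at least $\pi(\mathcal I)/\Lambda$. Its cost is therefore at least $c\,\pi(\mathcal I)/\Lambda>\alpha c_\omega$. ∎

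We always choose $D$ in this way. The choice depends on neither $\mathcal H$ nor the numbers of copies.

## 4. Fragment Graphs for Unrestricted Rides

The following example gives the idea of the lower bound.

**Example 1.** Let $C=2$. One passenger rides along the whole corridor, and in each of $B$ successive slots the second seat can take one of $N$ short requests. Select one short request per slot at random. A single vehicle can serve the long passenger and all selected requests. However, a fragment chosen in advance matches only about $B/N$ of the slots. Unless the graph holds exponentially many fragments, nearly two vehicles are needed when $N$ is large. With more seats, the construction can be repeated inside each short ride.

**Theorem 1.** *Fix $C\ge2$ and $\alpha\ge1$, and let $t=\lfloor\alpha\rfloor$.*

*(a) If $\alpha\ge C$, the set $\mathcal H_1$, of size at most $n$, is $\alpha$-preserving.*

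*(b) If $\alpha<C$, then for every large $n$ there is an ordered instance with at most $n$ requests in which every $\alpha$-preserving set satisfies*
$$\log|\mathcal H|=\Omega\big(n^{1/t}(\log n)^{1-1/t}\big).$$

*(c) Every instance has an $\alpha$-preserving set with $\log|\mathcal H|=O(n^{1/t}\log n)$. If $t=1$ or the instance is ordered, it has one with $\log|\mathcal H|=O(n^{1/t}(\log n)^{1-1/t})$.*

*Proof of Theorem 1.* **Part (a).** Give each request a free seat at its pickup. The requests of one seat form a 1-clustered set, so every route has a 1-cover of weight at most $C$.

**Part (b).** Choose $\eta\in(0,1)$ with $(1-\eta)(t+1)>\alpha$. Put $\delta=\eta/t$, and let $b\ge(e/\delta)^2$ be an integer. Define

$$b_1=\dots=b_{t-1}=b,\quad b_t=b\lceil\ln b\rceil,\qquad N_0=\dots=N_{t-1}=b,\quad N_t=\lceil e^2/\delta\rceil.$$

Level 0 of the pattern is the interval $(0,1)$. For $i=1,\dots,t$, level $i$ is obtained by dividing each interval of level $i-1$ into $b_i$ equal open intervals. The depth is $t+1\le C$. An interval $J$ has price $(1-\eta)|J|$, so the total price is $(1-\eta)(t+1)>\alpha$.

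Take the corridor instance with $N_i$ copies of each interval of level $i$. It has $O(b^t\log b)$ requests. We claim that every $\alpha$-preserving set satisfies

$$|\mathcal H|\ge b^{\delta b/2}/t.\tag{1}$$

Suppose that $\mathcal H$ is smaller, and draw a selection $S$ uniformly at random.

Consider a fragment $F\in\mathcal H$. Its intervals form a connected family in which any two members are nested or disjoint. Hence one of them, $J_F$, contains all the others. Let $i$ be a level deeper than that of $J_F$, and let $B\ge b_i$ be the number of level-$i$ intervals inside $J_F$. Call $(F,i)$ *bad* if $F$ contains at least $r=\lceil\delta B\rceil$ selected requests of level $i$.

The fragment contains at most one copy of each interval, and its level-$i$ copies are selected independently with probability $1/N_i$. Since $N_i\ge e/\delta$,

$$\Pr[(F,i)\text{ is bad}]\le\binom Br N_i^{-r}\le\Big(\frac{e}{\delta N_i}\Big)^{r}\le\Big(\frac{e}{\delta N_i}\Big)^{\delta b_i}\le b^{-\delta b/2}.$$

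For $i<t$, the last step uses $e/(\delta b)\le b^{-1/2}$. For $i=t$, it uses $e/(\delta N_t)\le1/e$ and $b_t\ge b\ln b$.

There are at most $t|\mathcal H|<b^{\delta b/2}$ pairs $(F,i)$, so some selection has no bad pair. For that selection, each $F\in\mathcal H$ collects at most the price of $J_F$ plus a fraction $\delta$ of the price of each deeper level inside $J_F$. This is at most

$$(1-\eta)(1+t\delta)|J_F|\le|J_F|.$$

The intervals $J_F$ of the fragments of one route are disjoint. Every $\mathcal H$-route therefore collects at most 1, and Lemma 5 with $\Lambda=1$ proves (1).

Finally, take $b=\Theta((n/\log n)^{1/t})$ such that there are at most $n$ requests. Then $b\log b=\Theta(n^{1/t}(\log n)^{1-1/t})$.

**Part (c).** By Lemma 3, $\mathcal H_k$ is $t$-preserving for $k=\lceil(C^{t-1}n)^{1/t}\rceil$. This proves the first bound.

If $t=1$, keep the fragments of one cheapest route for each set of requests that some route serves. There are at most $n2^n$ of them.

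Now let $t\ge2$ and let the instance be ordered. Sort all requests by their pickups in the common order, and form groups of $B=\lceil n^{1/t}(\log n)^{1-1/t}\rceil$ consecutive requests. Keep every fragment that lies within one group. A fragment is determined by its set of requests, so there are at most $n2^B$ of these. Keep also $\mathcal H_k$ with $k=\lceil C(n/B)^{1/(t-1)}\rceil$.

Given a route, cut it before each pickup whose group differs from that of the previous pickup. At most $Cn/B$ requests are on board at the cuts. By Lemma 3, they can be partitioned into $t-1$ sets that are $k$-clustered. The other requests form a route each of whose fragments lies within one group. By Lemma 2, the kept set is $t$-preserving. The logarithm of its size is $O(B+k\log n)=O(B)$. ∎

The set $\mathcal H_1$ allows no ride-sharing at all. By (a) and (b), no family of polynomial-size graphs guarantees a smaller constant factor than $\mathcal H_1$ does.

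## 5. Fragment Graphs for Bounded Rides

The instances above contain very long rides. We now consider instances of capacity at most $C$ and span at most $d$, for an integer $d\ge1$. Their fragments can still be arbitrarily long, because short rides can overlap in a chain.

**Definition 2.** For $\alpha>1$, let $\kappa=\kappa(\alpha,C,d)$ be the least $k\ge1$ such that $\mathcal H_k$ is $\alpha$-preserving in all these instances.

By Lemma 4, $\kappa\le\lceil d/(\alpha-1)\rceil$.

### 5.1. Optimality of Truncated Enumeration

**Theorem 2.** *Fix $\alpha>1$, $C$ and $d$. Over instances with at most $n$ requests, capacity at most $C$ and span at most $d$, the worst-case size of a smallest $\alpha$-preserving set is $\Theta(n^\kappa)$.*

*Proof of Theorem 2.* The set $\mathcal H_\kappa$ gives the upper bound. If $\kappa=1$, the corridor instance with $n$ copies of one interval gives the lower bound.

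Let $\kappa\ge2$. By the minimality of $\kappa$, some route $\omega$ of some instance in the class has no $(\kappa-1)$-cover of weight at most $\alpha$. By linear programming duality, its requests have prices $\pi\ge0$ of total more than $\alpha$ such that $\pi(Y)\le1$ for every $(\kappa-1)$-clustered set $Y$.

Represent each request of $\omega$ by the interval between the positions of its pickup and drop-off in $\omega$. This pattern has depth at most $C$ and span at most $d$. Its number $m$ of intervals does not depend on $n$. Take the corridor instance with $N=\lfloor n/m\rfloor$ copies of each interval, and suppose that $|\mathcal H|<2^{-m}N^\kappa$.

Under a uniformly random selection, a given fragment contains at least $\kappa$ selected requests with probability at most $\binom m\kappa N^{-\kappa}\le2^mN^{-\kappa}$. Hence there is a selection of which every fragment in $\mathcal H$ contains at most $\kappa-1$ requests.

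Deleting requests never merges fragments. The selected requests on any $\mathcal H$-route therefore correspond to a $(\kappa-1)$-clustered set of $\omega$, and the route collects at most 1. By Lemma 5, $\mathcal H$ is not $\alpha$-preserving. ∎

### 5.2. The Value of the Exponent

**Theorem 3.** *Let $C\ge2$, $d\ge1$, $\alpha>1$ and $t=\lfloor\alpha\rfloor$.*

*(a) Let $g=\lceil d/(C-1)\rceil-1$. If $\alpha\le2$ or $C>d$, then*
$$\Big\lceil\frac d{\alpha-1}\Big\rceil-g\ \le\ \kappa\ \le\ \Big\lceil\frac d{\alpha-1}\Big\rceil.$$
*For $C>d$ we have $g=0$, so the bounds coincide.*

*(b) Let $t\ge2$, $\varepsilon=\alpha-t$ and $C\le d$. Put*
$$\rho=\min\Big\{\Big(\frac dC\Big)^{1/(t-1)},\ \Big(\frac d{\varepsilon C}\Big)^{1/t}\Big\},$$
*where the second term is infinite if $\varepsilon=0$. Then $\kappa\le6C\rho$. If $C\ge2t+1$, then also $\kappa\ge C\rho/(9t)$.*

*(c) For fixed $C$ and fixed non-integer $\alpha<C$, we have $\kappa=\Theta(d^{1/t})$ as $d\to\infty$.*

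The lower bounds share one certificate. A pattern inside $(0,\Lambda)$ with prices $\pi\ge0$ is *$k$-safe* if every connected subfamily of at most $k$ intervals has price at most the length of its union. Its *value* is $\pi(\mathcal I)/\Lambda$.

**Lemma 6.** *If a $k$-safe pattern has depth at most $C$, span at most $d$ and value greater than $\alpha$, then $\kappa>k$.*

*Proof of Lemma 6.* Take the corridor instance with one copy of each interval. The fragments of an $\mathcal H_k$-route have disjoint unions inside $(0,\Lambda)$, so the route collects at most $\Lambda$. Apply Lemma 5. ∎

*Proof of Theorem 3.* **Part (a).** Only the lower bound remains. Put

$$u=\min\{C-1,d\},\qquad k=\lceil d/(\alpha-1)\rceil-g-1.$$

We may assume $k\ge1$. Note that $ug<d\le u(g+1)$. Let $p=u/(k+g)$. Then $pg\le1$: either $g=0$, or $\alpha\le2$ and $k+g\ge d-1\ge ug$.

Since $0\le d-u\le ug$, we can choose integers $g_i\in[0,g]$, periodic in $i$ with period $u$, that sum to $d-u$ over a period. Let $M$ be a large multiple of $u$. For $i=0,\dots,M-1$, the pattern contains

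- a *long* interval $(i,\ i+u+1-pg)$ of price $1+p$;
- $g_i$ disjoint *short* intervals inside $(i+1-pg,\ i+1)$, each of length $p$ and price $p$.

A point lies in at most $u+1$ long intervals, and in at most $u$ of them if it lies in a short one. So the depth is at most $C$. At most $u$ other long intervals and $d-u$ short ones start within a long interval. At most one other interval starts within a short one. So the span is at most $d$.

A connected subfamily without long intervals is a single short interval, whose price equals its length. Now take a subfamily of at most $k$ intervals, of which $r\ge1$ are long. Its price is at most $r+pk$. Its union has length at least

$$(u+1-pg)+(r-1)=r+pk.$$

Hence the pattern is $k$-safe.

The total price is $M(1+pd/u)=M(1+d/(k+g))$, and we can take $\Lambda=M+u$. Since $k+g<d/(\alpha-1)$, the value exceeds $\alpha$ for large $M$. Lemma 6 gives $\kappa\ge k+1$.

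**Part (b), upper bound.** Write $\Delta=d/C\ge1$, so that $\rho\ge1$. Put $k=\lceil5C\rho\rceil\le6C\rho$ and $x=k/C\ge5\rho$. By induction, after $j$ applications of Lemma 3 the remaining route has span at most $d/x^j+4C$. There are two cases.

- Suppose $\rho^{t-1}=\Delta$. After $t-2$ applications, the span is at most $C\rho+4C\le k$. Lemma 4 splits the remainder into two $k$-clustered sets. The total weight is $t$.
- Otherwise $\varepsilon\rho^t=\Delta\ge\rho^{t-1}$, so $\varepsilon\rho\ge1$. After $t-1$ applications, the span is at most $C\varepsilon\rho+4C\le\varepsilon k$. Lemma 4 covers the remainder with weight at most $1+\varepsilon$. The total weight is at most $\alpha$.

**Part (b), lower bound.** First take $C$ intervals equal to $(0,1)$, each of price $1/k$. This pattern is $k$-safe and has value $C/k$, so $\kappa\ge C/\alpha>C/(t+1)$. That proves the claim if $\rho<4$.

Let $\rho\ge4$, and put

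$$b=\lfloor\rho/2\rfloor\ge\max\{2,\rho/3\},\qquad u=\Big\lfloor\frac{C-1}t\Big\rfloor-1\ge1,\qquad k=ub.$$

Since $C\le t(u+2)\le3tu$, we have $k\ge C\rho/(9t)$. Let $\ell_j=b^{-j}$ and $h=\lfloor\varepsilon b^t\rfloor+1\le b^t$. For a large integer $M$, define levels $0,\dots,t$ as follows.

- For $j<t$, level $j$ consists of the intervals $(i\ell_j,(i+u+1)\ell_j)$ for $0\le i<Mb^j$.
- For level $t$, divide each of the $M$ unit intervals of $(0,M)$ into $b^t$ equal open intervals and keep the first $h$.

Every interval of level $j$ has price $\ell_j$. The depth is at most $t(u+1)+1\le C$.

A half-open interval of length 1 contains at most

$$1+b+\dots+b^{t-1}+h\ \le\ 2b^{t-1}+\varepsilon b^t\ \le\ 2\Delta$$

left endpoints. Every interval of the pattern has length at most $u+1\le C/2$. So the span is at most $C\Delta=d$.

Consider a connected subfamily of at most $k$ intervals. Let $j$ be the smallest level that occurs in it, and let $r$ be the number of its intervals on that level. If $j=t$, the subfamily is a single interval whose price equals its length. If $j<t$, the $r$ intervals of level $j$ already have a union of length at least $(r+u)\ell_j$. The price of the subfamily is at most

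$$r\ell_j+k\ell_{j+1}=(r+u)\ell_j.$$

Hence the pattern is $k$-safe.

With $\Lambda=M+u$, its value is $(t+h/b^t)M/(M+u)$. This exceeds $t+\varepsilon$ for large $M$, and Lemma 6 gives $\kappa>k$.

**Part (c).** The upper bound follows from (a) if $t=1$ and from (b) otherwise.

For the lower bound, take the nested pattern and prices of Theorem 1(b), now with $b_1=\dots=b_t=b=\lfloor(d/2)^{1/t}\rfloor\ge2$. Its depth is $t+1\le C$, its span is at most $2b^t\le d$, and its value exceeds $\alpha$. Let $k=\lfloor\eta b\rfloor$. A connected subfamily of at most $k$ intervals lies inside its largest member $J$, and its price is at most $(1-\eta)(1+k/b)|J|\le|J|$. Lemma 6 gives $\kappa>k$. ∎

### 5.3. Results for Vehicles with Three Seats

The type-a and type-r instances of Su et al. (2024) have $C=3$. Table 1 collects our worst-case bounds for this capacity.

**Table 1.** Smallest $\alpha$-preserving graphs for $C=3$ and fixed $\alpha$.

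| Loss | Size for unrestricted rides | Exponent $\kappa$ for span at most $d$ |
|---|---|---|
| $1<\alpha<2$ | $2^{\Theta(n)}$ | within $d/2$ of $\lceil d/(\alpha-1)\rceil$ |
| $\alpha=2$ | between $2^{\Omega(\sqrt{n\log n})}$ and $2^{O(\sqrt n\log n)}$ | between $\lfloor d/2\rfloor+1$ and $d$ |
| $2<\alpha<3$ | between $2^{\Omega(\sqrt{n\log n})}$ and $2^{O(\sqrt n\log n)}$ | $\Theta(\sqrt d)$ |
| $\alpha\ge3$ | $n$ | $1$ |

## 6. Conclusion and Extensions

The exponential worst-case size of the graph of Su et al. (2024) cannot be avoided by choosing fragments more carefully in advance. This remains true for any fixed loss below 2, on a line, with two seats and no binding battery constraint. When rides are bounded, polynomial graphs with loss $1+\varepsilon$ exist, and stopping the enumeration at the right depth attains the optimal order of size.

Some gaps remain. For $2\le t<C$ and instances that are not ordered, the exponents in Theorem 1 differ by a factor $(\log n)^{1/t}$. The bounds in Theorem 3(b) differ by a factor of order $t$. We have also not determined the growth of $\kappa$ in $d$ when $\alpha=t\ge3$ is an integer and $t<C\le2t$.
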